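\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathsf E\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bfp}{\beta_{\rm fp}}
\newcommand{\bgs}{\beta_{\rm gs}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\begin{document}
\title{{\bf Highly Symmetric Hopfield Networks with Overlapping Distortions
(sharp bounds)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Hopfield type network whose Hebb matrix is built from $p$ distorted
copies of one standard. In each copy some coordinates are multiplied by $1-x$,
where $x>1$. The distorted sets may overlap, but they have equal sizes and equal
pairwise intersections, and the sum of the copies has the correct sign in every
coordinate. For $p\to\infty$ and nondegenerate limiting parameters we find
exactly the worst possible error of a ground state and of a retrieving fixed
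point (one whose mean overlap with the copies does not vanish). The matching
examples have about $p^5$ neurons. For binary copies with error rate $\delta$
and large $p$, the standard is, up to sign, the only retrieving fixed point if
$\delta<(5-\sqrt{17})/8$ and the only ground state if $\delta<(3-\sqrt5)/4$.
Neither constant can be increased.
\end{abstract}

Consider a network of $n$ neurons with the connection matrix
${\bf J}={\bf S}^T{\bf S}$, whose diagonal is set to zero. The rows
$\vec s^{(l)}$ of the $(p\times n)$-matrix $\bf S$ are $p\ge3$ distorted copies
of the {\it standard} $\vec\varepsilon=(1,\ldots,1)$:
$$
s^{(l)}_i=\begin{cases}1-x,& i\in D_l,\\ 1,& i\notin D_l.\end{cases}
$$
Here $D_1,\ldots,D_p$ are subsets of $\{1,\ldots,n\}$. We assume throughout
that $x>1$, so that a distortion reverses the sign of a coordinate.

Following Litinsky [1], we call a set of distinct patterns {\it highly
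symmetric} if, for every $x$, the product $(\vec s^{(l)},\vec s^{(l')})$ is the
same for all $l\ne l'$. Comparing the coefficients of $x$ and $x^2$, we see that
this means
\begin{equation}\label{sym}
|D_l|=\delta n,\qquad |D_l\cap D_{l'}|=\gamma n\quad(l\neq l'),\qquad
\gamma<\delta .
\end{equation}

Our problem is this: {\it if the patterns are highly symmetric and their sum
has the correct sign in every coordinate, how far from the standard can the
fixed points and the ground states of the network be?}

The case $D_l=\{l\}$ is solved in [1,2]. There the standard is the only fixed
point, up to sign, until $x$ reaches $x_1=p(n-1)/(n+p-2)$, and all fixed points
are ground states. Disjoint blocks $D_l$, rotated patterns and unequal
distortions are considered in [3], where the absence of metastable states is
attributed to the symmetry. These papers do not treat overlapping sets $D_l$.
For random distortions the typical behaviour has been studied extensively, see
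[4--7]. For orthogonal patterns it is known that the number of spurious fixed
points can be exponential in $p$ [8]. We know of no earlier worst-case analysis
of the whole class \eqref{sym}.

The answer depends on the following parameters. The overlap of a pattern with
the standard is $a=1-x\delta$, and the overlap of two patterns is
$\rho=1-2x\delta+x^2\gamma$. Put
$$
\lambda=x^2(\delta-\gamma)=(2-x)a+x-1-\rho>0,\qquad
g=\min_i\sum_{l=1}^p s_i^{(l)}.
$$
We call $g$ the {\it margin} and always assume that $g>0$, which implies $a>0$.
Note that $g=p-xk$, where $k$ is the largest number of copies in which one
coordinate is distorted.

A configuration $\vec\sigma\in\{\pm1\}^n$ is a {\it fixed point} if
$\sigma_i\sum_{j\ne i}J_{ij}\sigma_j\ge0$ for all $i$. It is a {\it strict} one
if all these inequalities are strict. A {\it ground state} maximizes
$F(\vec\sigma)=|{\bf S}\vec\sigma|^2/n^2$ and is always a fixed point. Let
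$$
\mu(\vec\sigma)=\frac1{pn}\sum_{l=1}^p(\vec s^{(l)},\vec\sigma),\qquad
\mbox{so that}\quad \mu(\vec\varepsilon)=a .
$$
We identify $\vec\sigma$ with $-\vec\sigma$ and choose the sign so that
$\mu\ge0$. The {\it error} of $\vec\sigma$ is then the fraction of its
coordinates equal to $-1$. A fixed point is {\it retrieving} if $\mu\ge a/2$.
The first Theorem shows, in particular, that the choice of the level $a/2$ is
immaterial for large $p$.

\head{Theorem 1.} {\it Let the patterns be highly symmetric, with $x>1$, $g>0$
and $p>4\lambda/a^2$.

{\rm(a)} Every fixed point has $\mu<2\lambda/(ap)$ or $\mu>a-2\lambda/(ap)$.
Every ground state is retrieving.

{\rm(b)} If $ga>\lambda$, the standard is the only ground state.

{\rm(c)} If $ga\ge2\lambda$, the standard is the only retrieving fixed point,
and the asynchronous dynamics reaches it from every configuration with
$\mu\ge\sqrt{2\lambda/p}$.}

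\medskip
For $D_l=\{l\}$ the condition in (b) reads $x<pn/(n+p)$. This agrees with the
point $x_1$ of [1] up to a factor $1+O(1/n)$.

Our main result shows that both conditions are sharp and determines the worst
error when they fail. Fix $x>1$ and numbers
\begin{equation}\label{range}
0<a<1,\qquad a^2<\rho<a,\qquad g>0 .
\end{equation}
A sequence of highly symmetric sets with $p\to\infty$ is {\it admissible} if
its overlaps and margins tend to these $a,\rho,g$. By \eqref{mom} below, the
limits always satisfy $a^2\le\rho\le a$, so the condition on $\rho$ omits only
the boundary. Put
$$
b=1-\frac{a^2}{\rho},\qquad u=\min\Big(\frac1x,\,1-\frac1x\Big),\qquad
t_+=\max(t,0),
$$
\begin{align*}
\bfp&=b\Big(1-\frac{ga}{2\lambda}\Big)_+,\\
\bgs&=\min\left\{b\Big(1-\frac{ga}{\lambda}\Big),\
\frac{(2-u)\lambda-ga}{(2-u)\lambda/b+(x-1)(1-u)}\right\}_+ .
\end{align*}

\head{Theorem 2.} {\it Let $x>1$ and let \eqref{range} hold.

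{\rm(a)} Along any admissible sequence, all retrieving fixed points have error
at most $\bfp+o(1)$, and all ground states have error at most $\bgs+o(1)$.

{\rm(b)} Suppose that $p-xk\to g$ along some sequence of integer pairs $(p,k)$
with $p\to\infty$. Then for every $\beta\in(0,\bfp)$ there is an admissible
sequence with $n=(1+o(1))p^5$ for which both the standard and a configuration
with error $\beta+o(1)$ are strict retrieving fixed points. If also
$\beta<\bgs$, then every ground state of these networks has error
$\beta+o(1)$.}

\medskip
The assumption in (b) is necessary for an admissible sequence to exist. It holds
for all $g>0$ if $x$ is irrational, and for all integers $g>0$ if $x=2$.

Thus the coincidence of fixed points and ground states found in [1] does not
follow from equal correlations, even near the standard. For
$\lambda<ga<2\lambda$ and large $p$ the standard is the only ground state, and
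yet there can be retrieving fixed points with a positive limiting error. For
binary patterns the thresholds become absolute constants.

\head{Corollary.} {\it Let $x=2$. Consider highly symmetric sets in which every
coordinate is correct in a strict majority of the copies, with $p\to\infty$ and
the error rate of a copy tending to $\delta\in(0,1/2)$. Put
$$
\delta_{\rm fp}=\frac{5-\sqrt{17}}8=0.1096\ldots,\qquad
\delta_{\rm gs}=\frac{3-\sqrt5}4=0.1909\ldots
$$
For large $p$ the standard is the only retrieving fixed point if
$\delta<\delta_{\rm fp}$, and the only ground state if
$\delta<\delta_{\rm gs}$. Above the respective threshold, a retrieving fixed
point or a ground state can have a positive limiting error. This error can
exceed $\delta$ itself when $\delta>1/4$ for fixed points, and when
$\delta>1/3$ for ground states.}

\head{Proof of Theorem 1.} Let $\xi_i\in\mathbb R^p$ be the $i$th column of
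$\bf S$, with coordinates $\xi_i^l$, and let $\one=(1,\ldots,1)\in\mathbb R^p$.
Write $\xi_i=y_i\one+\eta_i$ with $\eta_i\perp\one$. Then $g/p\le y_i\le1$.
Angle brackets denote the average over $i$. Condition \eqref{sym} says that
$$
\av\xi=a\one,\qquad \av{\xi\xi^T}=\lambda I+\rho\one\one^T .
$$
With $P$ the orthogonal projection onto $\one^\perp$, it follows that
\begin{equation}\label{mom}
\av y=a,\quad \av{y^2}=\rho+\frac\lambda p,\quad \av\eta=\av{y\eta}=0,\quad
\av{\eta\eta^T}=\lambda P .
\end{equation}
For a function $f$ of $i$, let $\tilde f$ be its component orthogonal to the
functions $1$ and $y$. For a unit vector $w$, the function $(w,\eta)$ is
orthogonal to $1$ and $y$ and has mean square at most $\lambda$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{bes}
|\av{f\eta}|^2\le\lambda\av{\tilde f^2}.
\end{equation}
This is a form of the usual second-eigenvalue bound for block designs, cf.\ [9].
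For a set $C$ of neurons with the indicator $1_C$, put
$$
\beta_C=\av{1_C},\qquad h_C=p\av{y1_C},\qquad z_C=\av{\eta1_C}.
$$
The definition of the margin and \eqref{bes} give
\begin{equation}\label{two}
h_C\ge g\beta_C,\qquad |z_C|^2\le\lambda\beta_C(1-\beta_C).
\end{equation}

Let $B$ be the set of negative coordinates of $\vec\sigma$. Then
$\mu=a-2h_B/p$ and ${\bf S}\vec\sigma/n=\mu\one-2z_B$. Hence
\begin{equation}\label{F}
F(\vec\sigma)=p\mu^2+4|z_B|^2
=pa^2+4\Big(|z_B|^2-h_B\Big(a-\frac{h_B}p\Big)\Big),
\end{equation}
\begin{equation}\label{field}
\frac{\sigma_i}n\sum_{j\ne i}J_{ij}\sigma_j
=\sigma_i\big(\mu py_i-2(\eta_i,z_B)\big)-\frac{|\xi_i|^2}n .
\end{equation}
If $\vec\sigma$ is a fixed point and $B\neq\emptyset$, summing \eqref{field}
over $i\in B$ gives
\begin{equation}\label{fp}
\mu h_B<2|z_B|^2\le2\lambda\beta_B(1-\beta_B)\le\lambda/2 .
\end{equation}

(a) Since $h_B=p(a-\mu)/2$, every fixed point satisfies
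$\mu(a-\mu)<\lambda/p$. One of the two factors is at least $a/2$, which gives
the alternative. By \eqref{two} and \eqref{F} we have
$p\mu^2\le F\le p\mu^2+\lambda$. So a ground state has
$\mu^2\ge a^2-\lambda/p>3a^2/4$.

(b) Let $B\ne\emptyset$. We have $\lambda\beta_B/a<h_B\le pa/2$, and the
function $h(a-h/p)$ increases on $[0,pa/2]$. Therefore
$$
h_B\Big(a-\frac{h_B}p\Big)>\lambda\beta_B\Big(1-\frac{\lambda\beta_B}{pa^2}\Big)
\ge\lambda\beta_B(1-\beta_B)\ge|z_B|^2,
$$
and $F(\vec\sigma)<pa^2=F(\vec\varepsilon)$.

(c) The standard is a fixed point by (b). Any other retrieving fixed point has
$2\lambda\beta_B/a\le h_B\le pa/4$. The function $h(a-2h/p)$ increases on
$[0,pa/4]$, so
$$
\mu h_B\ge2\lambda\beta_B\Big(1-\frac{4\lambda\beta_B}{pa^2}\Big)
\ge2\lambda\beta_B(1-\beta_B),
$$
contrary to \eqref{fp}. The asynchronous dynamics flips one unstable neuron at a
time. It increases $F$ and stops at a fixed point. If initially
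$p\mu^2\ge2\lambda$, then at the end $p\mu^2\ge F-\lambda\ge\lambda$. Since
$\sqrt{\lambda/p}>2\lambda/(ap)$, this fixed point is retrieving by (a).
\hfill$\square$

\head{Proof of Theorem 2(a).} Theorem 1(a) applies for large $p$. Take a
sequence of retrieving fixed points, with negative sets $B$. Passing to a
subsequence, we may assume that $\beta_B\to\beta>0$. By \eqref{fp} we have
$h_B=O(1)$. Thus $\mu\to a$ and $\av{y^21_B}\le\av{y1_B}\to0$. The variance of
$y$ tends to $\rho-a^2$, and the covariance of $y$ and $1_B$ tends to
$-a\beta$. So for $f=1_B$
\begin{equation}\label{res}
\av{\tilde f^2}\to\beta(1-\beta)-\frac{a^2\beta^2}{\rho-a^2}
=\beta\Big(1-\frac\beta b\Big).
\end{equation}
By \eqref{bes},
\begin{equation}\label{A}
|z_B|^2\le\beta A+o(1),\qquad\mbox{where}\quad A=\lambda(1-\beta/b).
\end{equation}
Now \eqref{two} and \eqref{fp} give $ga\le2A$, that is, $\beta\le\bfp$.

Suppose that these fixed points are ground states. Define
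\begin{equation}\label{Phi}
\Phi(t)=(2-t)A-ga-(x-1)\beta\min(1-t,\,1-u),\qquad 0\le t\le1 .
\end{equation}
The inequality $\beta\le\bgs$ is equivalent to the pair of inequalities
$\Phi(1)\ge0$ and $\Phi(u)\ge0$. Replacing $B$ by $B\setminus C$, where
$C\subset B$, adds $2h_C/p$ to $\mu$ and cannot increase $F$. By \eqref{two}
and \eqref{F},
\begin{equation}\label{back}
\mu g\beta_C+|z_B-z_C|^2\le|z_B|^2 .
\end{equation}
Taking $C=B$ and using \eqref{A}, we obtain $\Phi(1)\ge0$.

For the second inequality we use the patterns themselves as test sets. Let
$C_l=B\cap D_l$ if $x\ge2$, and $C_l=B\setminus D_l$ if $x<2$. Then
$1_{C_l}=(u+\kappa\xi^l)1_B$, with $\kappa=-1/x$ and $\kappa=1/x$ respectively.
The mean of $\beta_{C_l}$ over $l$ therefore tends to $u\beta$, and
$$
z_B-z_{C_l}=(1-u)z_B-\kappa v_l,\qquad v_l=\av{\xi^l\eta1_B}.
$$
The mean of the vectors $v_l$ is $\av{y\eta1_B}$, whose norm tends to zero by
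\eqref{bes}. Since $(\xi^l)^2=(2-x)\xi^l+x-1$, the mean over $l$ of the $l$th
coordinate of $v_l$ equals
$$
\frac1p\av{(\xi,\eta)1_B}=\av{(x-1+(2-x)y-y^2)1_B}\to(x-1)\beta .
$$
So the mean of $|v_l|^2$ is at least $(x-1)^2\beta^2-o(1)$. We average
\eqref{back} over the sets $C_l$ and use $\kappa^2(x-1)=u(1-u)$. This gives
$$
gau\beta+(x-1)u(1-u)\beta^2\le u(2-u)|z_B|^2+o(1).
$$
Together with \eqref{A}, it yields $\Phi(u)\ge0$. \hfill$\square$

\medskip
In the examples we must show that no other subset of $B$ is a better test than
$B$ and the sets $C_l$. This rests on a moment inequality.

\head{Lemma.} {\it Let $\omega_1,\ldots,\omega_p$ be independent, each equal to
$1$ with probability $q\in(0,1)$ and to $0$ otherwise. For real $w_l$ put
$X=\sum_l w_l(\omega_l-q)$. Then
$$\E X_+^2\le\max(q,1-q)\,\E X^2 .$$}

For $q=1/2$ this follows from symmetry, and our use of it then corresponds to
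the average-distance bound of [10]. The identity \eqref{zb} below is an instance
of the zero-bias identity [11].

\head{Proof.} Let $\sum w_l^2=1$. Put $H(q)=\E X_+^2$ and $R=H/(q(1-q))$. The
function $R$ is continuously differentiable, $0<R<1$, and $R(1/2)=1/2$. The
variable $Y_l=X-w_l\omega_l$ is independent of $\omega_l$. Let
$T_l=\{t\in[0,1]:Y_l+w_lt>0\}$, and let $r_l$ be the length of $T_l$. Then
\begin{equation}\label{zb}
H=\sum_l w_l\E(\omega_l-q)X_+=q(1-q)\sum_l w_l^2\,\E r_l ,
\end{equation}
so $R=\sum w_l^2\,\E r_l$. Put $\psi_l(t)=(Y_l+w_lt)_+^2$. We differentiate both
the law of $\omega$ and the centering, and then integrate by parts:
\begin{align*}
H'&=\sum_l\E\big[\psi_l(1)-\psi_l(0)-q\psi_l'(1)-(1-q)\psi_l'(0)\big]\\
&=\sum_l w_l^2\,\E\int_{T_l}2(1-q-t)\,dt .
\end{align*}
The integrand decreases in $t$. So the integral is at least the integral over
$[1-r_l,1]$, which equals $r_l^2-2qr_l$. Jensen's inequality gives
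$H'\ge R^2-2qR$. Since $H'=(1-2q)R+q(1-q)R'$, we obtain
$$
q(1-q)R'\ge-R(1-R).
$$
Thus $\frac R{1-R}\cdot\frac q{1-q}$ is nondecreasing in $q$. It equals $1$ at
$q=1/2$, so $R\le1-q$ for $q\le1/2$. For $q>1/2$ replace $\omega_l$ by
$1-\omega_l$ and $w_l$ by $-w_l$. \hfill$\square$

\head{Proof of Theorem 2(b).} Fix $\beta\in(0,\bfp)$, so that $\beta<b$. Define
$A$ and $\Phi$ as in \eqref{A} and \eqref{Phi}. Let $(p,k)$ run through the
given sequence, with $p$ large. Implied constants depend only on
$x,a,\rho,g,\beta$. We shall give a fraction $\beta$ of the columns the least
permitted sum and tilt all of them slightly in one direction $e$. The other
columns are tilted so as to restore \eqref{sym}.

\smallskip
{\it Step 1: a random column with symmetric moments.} Put $M=a/(1-\beta)$ and
$Q=\rho/(1-\beta)$. The conditions $\beta<b$ and $\rho<a$ give $M^2<Q<M$. So
$Q-M^2=\theta^2M(1-M)$ for some $\theta\in(0,1)$. Put
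$\alpha_1=(1-\theta)M$ and $\alpha_2=\alpha_1+\theta$. Both numbers lie in
$(0,1)$.

Choose a {\it type} $j=0,1,2$ with the probabilities $\beta$, $1-\beta-a$, $a$.
A column $\xi$ of type $j$ will have exactly $k_j$ distorted entries, where
$$
k_0=k,\qquad k_j=\lfloor p(1-\alpha_j)/x\rfloor\quad(j=1,2).
$$
Its mean entry $y=1-xk_j/p$ tends to $0,\alpha_1,\alpha_2$ respectively. Hence
$\E y\to a$ and $\E y^2\to\rho$. Define $a',\rho',\lambda'$ by
$$
a'=\E y,\qquad \rho'+\lambda'/p=\E y^2,\qquad \lambda'+\rho'=(2-x)a'+x-1 .
$$
They tend to $a,\rho,\lambda$. Let $f$ be the component of the indicator of
type $0$ that is orthogonal to the random variables $1$ and $y$. Its values
$f_0,f_1,f_2$ are bounded, and $\E f^2=\beta f_0$. The calculation \eqref{res}
shows that $f_0\to1-\beta/b>0$.

Split $\{1,\ldots,p\}$ into two {\it halves}, of sizes $\lfloor p/2\rfloor$ and
$\lceil p/2\rceil$. Let $e$ be a unit vector that is constant on each half and
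orthogonal to $\one$. For a column of type $j$, the possible values of
$\tau=(e,\xi)$ form an arithmetic progression with step $O(p^{-1/2})$. Its ends
tend to $\pm\infty$, since $k_j/p$ stays away from $0$ and $1$.

Let $K$ range over a large fixed interval $[0,K_0]$. Given $j$, choose $\tau$ at
random from the two possible values that enclose $Kf_j$, so that its mean is
$Kf_j$. The pair $(j,\tau)$ determines the number of distorted entries in each
half. Choose their positions uniformly, and independently in the two halves.
Then
$$
\E\tau=\E y\tau=0,\qquad \E\tau^2=K^2\beta f_0+O(1/p).
$$
The quantity $\E\tau^2$ is continuous in $K$, so we can choose $K$ with
$\E\tau^2=\lambda'$ exactly. Put $\tau_0=Kf_0$. Every column of type $0$ has
$\tau=\tau_0+O(p^{-1/2})$, and
\begin{equation}\label{tau}
\beta\tau_0^2\to A .
\end{equation}

We claim that
\begin{equation}\label{exact}
\E\xi=a'\one,\qquad \E\xi\xi^T=\lambda'I+\rho'\one\one^T .
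\end{equation}
The vector $\E\xi$ is constant on each half and orthogonal to $e$, which gives
the first equality. The matrix $G=\E\xi\xi^T-\lambda'I-\rho'\one\one^T$ then has
zero diagonal, and its off-diagonal entries are constant on each of its four
blocks. By construction, $(\one,G\one)=(e,G\one)=(e,Ge)=0$. The indicators of
the halves are linear combinations of $\one$ and $e$, so every block of $G$ has
zero sum. Hence $G=0$.

\smallskip
{\it Step 2: the other directions.} Let $W$ be the set of unit vectors
orthogonal to $\one$ and $e$, that is, with zero sum on each half. Write
$\mathsf E_0$ for the expectation given type $0$. We show that, uniformly in
$w\in W$,
\begin{equation}\label{semi}
\mathsf E_0(w,\xi)^2\le x-1+o(1),\qquad
\mathsf E_0(w,\xi)_+^2\le(1-u)(x-1)+o(1).
\end{equation}
Condition also on $\tau$. Each half then has a prescribed number
$p/(2x)+O(\sqrt p)$ of distorted entries. Take independent variables $U_l$,
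uniform on $[0,1]$, and put the distortions of $\xi$ at the smallest $U_l$ of
each half. Let $\zeta$ be the column distorted at all $l$ with $U_l<1/x$. The
variance of the binomial law gives $\E|\xi-\zeta|^2=O(\sqrt p)$.

The matrix $\E(\xi-\zeta)(\xi-\zeta)^T$ is positive semidefinite and invariant
under permutations within the halves. On the zero-sum vectors supported in one
half it therefore acts as a scalar, which is at most its trace divided by
$\lfloor p/2\rfloor-1$. So $\E(w,\xi-\zeta)^2=O(p^{-1/2})$. Finally,
$(w,\zeta)$ is a centered sum of the kind treated in the Lemma, with $q=1/x$ and
variance $x-1$. The Lemma and the triangle inequality in $L^2$ give
\eqref{semi}.

\smallskip
{\it Step 3: an exactly symmetric matrix.} Take $N=p^5$ independent columns
distributed as in Step 1. Let $B$ be the set of those of type $0$, and put
$\nu=p^{-9/4}$. With probability tending to one, both of the following hold.

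(i) The sample means of all $\xi^l$, $\xi^l\xi^{l'}$, $1_B$ and $\xi^l1_B$ are
within $\nu$ of their expectations. Indeed, these are $O(p^2)$ bounded
variables, and by Hoeffding's inequality each fails with probability at most
$2\exp(-c\sqrt p)$, where $c>0$ is a constant.

(ii) The sample means of $(w,\xi)^21_B$ and $(w,\xi)_+^21_B$ are within $o(1)$
of their expectations, uniformly in $w\in W$. Indeed, these variables and their
Lipschitz constants in $w$ are $O(p)$. For fixed $w$, a deviation exceeding
$p^{-1/2}$ has probability at most $2\exp(-cp^2)$, and $W$ has a $p^{-2}$-net of
size $\exp O(p\log p)$.

Fix such a sample. By (i) and \eqref{exact}, the sizes $|D_l|$ differ from one
another by $O(\nu N)$, and so do the sizes $|D_l\cap D_{l'}|$. Append columns
with exactly two distorted entries until all pairwise intersections have the
size of the largest one. This changes each $|D_l|$ by $O(p\nu N)$. Then append
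columns with exactly one distorted entry until all $|D_l|$ are equal. In all,
$O(p^2\nu N)=o(N)$ columns are added.

The resulting matrix satisfies \eqref{sym} exactly. It has $n=(1+o(1))p^5$
columns, and its overlaps tend to $a$ and $\rho$. On $B$ we have $py_i=p-xk$,
and outside $B$ the numbers $y_i$ are bounded away from zero. So the margin
tends to $g$, and the sequence is admissible. By (i),
\begin{equation}\label{zB}
\beta_B\to\beta,\qquad h_B\to g\beta,\qquad
\Big|z_B-\frac Nn\beta\tau_0e\Big|=O(\nu\sqrt p).
\end{equation}

\smallskip
{\it Step 4: the fixed points.} We have $|\eta_i|\le|\xi_i|=O(\sqrt p)$, so the
last term of \eqref{field} tends to zero uniformly in $i$. For the standard, the
right side of \eqref{field} is at least $ga-o(1)$. Hence the standard is a
strict fixed point.

Let $\vec\sigma^B$ equal $-1$ exactly on $B$. It has $\mu\to a$. By \eqref{tau}
and \eqref{zB}, uniformly in $i\in B$,
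$$
\mu py_i-2(\eta_i,z_B)\to ga-2A .
$$
The limit is negative because $\beta<\bfp$. For $i\notin B$ the term $\mu py_i$
is at least a positive constant times $p$, while $(\eta_i,z_B)=O(\sqrt p)$. So
$\vec\sigma^B$ is a strict retrieving fixed point with error $\beta+o(1)$.

\smallskip
{\it Step 5: the ground states.} Now let $\beta<\bgs$, which means that
$\Phi(u)>0$ and $\Phi(1)>0$. The function $\Phi$ decreases on $[0,u]$ and is
affine on $[u,1]$. So it has a positive minimum on $[0,1]$.

Let $B'$ be the negative set of any ground state $\vec\sigma'$. By Theorem 1(a)
and \eqref{fp}, $h_{B'}=O(1)$. Since $y$ is bounded away from zero outside $B$,
we get $\beta_{B'\setminus B}=O(1/p)$. By \eqref{two},
$|z_{B'\setminus B}|\to0$. Put $C=B\setminus B'$ and $t=|C|/|B|$. It remains to
show that $t\to0$.

The component of $z_C$ along $e$ is $t\beta\tau_0+o(1)$. To bound the rest, take
$w\in W$, put $X=(w,\xi)$, and let $\av\cdot_B$ be the average over $B$. Then
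$(w,z_C)=\beta_B\av{X1_C}_B$, and $\av X_B=o(1)$ by \eqref{zB}. We apply the
Cauchy--Schwarz inequality in two ways and use (ii) and \eqref{semi}:
\begin{align*}
\av{X1_C}_B&=\av{X(1_C-t)}_B+o(1)\le\sqrt{(x-1)t(1-t)}+o(1),\\
\av{X1_C}_B&\le\av{X_+1_C}_B\le\sqrt{(x-1)t(1-u)}+o(1).
\end{align*}
These bounds are uniform in $w$ and $C$. Since
$z_{B'}=z_B-z_C+z_{B'\setminus B}$, they give
$$
|z_{B'}|^2\le(1-t)^2\beta A+(x-1)\beta^2\,t\min(1-t,\,1-u)+o(1).
$$
Moreover, $|z_B|^2\to\beta A$ and $h_{B'}\ge(1-t)h_B$. By \eqref{F},
$$
0\le F(\vec\sigma')-F(\vec\sigma^B)\le-4\beta t\,\Phi(t)+o(1).
$$
Hence $t\to0$, and the error of $\vec\sigma'$ is $\beta+o(1)$.
\hfill$\square$

\head{Proof of the Corollary.} For $x=2$ we have $g\ge1$, $\lambda=1-\rho$, and
$a$ tends to $1-2\delta$. The inequality $\av{y^2}\ge\av y^2$ gives
$\lambda\le(1-a^2)p/(p-1)$. For $a=1-2\delta$, the conditions $a>2(1-a^2)$ and
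$a>1-a^2$ are equivalent to $\delta<\delta_{\rm fp}$ and
$\delta<\delta_{\rm gs}$ respectively. So Theorem 1 gives uniqueness below the
thresholds.

Above them, apply Theorem 2(b) with $p=2k+1$, $g=1$ and $\rho$ close to $a^2$.
Then $\bfp$, respectively $\bgs$, is positive. For the last assertion let
$\rho$ approach $a$ instead. If $\delta>1/4$, then
$\bfp\to3\delta-1/2>\delta$. If $\delta>1/3$, then
$\bgs\to\min\{4\delta-1,(5\delta-1)/2\}>\delta$. \hfill$\square$

\medskip
We add two examples, both with $x=2$, which explain the restrictions in
Theorem~1.

First, it is the equality of the intersections that makes a bounded margin
sufficient. Take three disjoint sets of size $\delta n$ and use them as $D_l$
for $r$, $r$ and $j$ of the copies, where $1\le j\le2\delta r$. The margin is
$j$, and
$$
F(\vec s^{(1)})-F(\vec\varepsilon)=8r\delta^2-j(4\delta-12\delta^2)>0 .
$$
So without \eqref{sym} the standard can fail to be a ground state for
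arbitrarily small $\delta$ and a margin proportional to $p$.

Second, the word ``retrieving'' cannot be omitted. Let $p$ be even and let
$k<p/2$ be odd. Take all columns with $k$ distorted entries, each repeated the
same number of times. This set is highly symmetric, with margin $p-2k$. With
$e$ as in Step 1, no $(e,\xi_i)$ vanishes, and we put
$\sigma_i={\rm sign}\,(e,\xi_i)$. By symmetry, ${\bf S}\vec\sigma$ is a positive
multiple of $e$. Thus $\mu=0$, and by \eqref{field} $\vec\sigma$ is a strict
fixed point once the number of repetitions is large.

\vskip 4mm
\noindent[1] L.B.Litinsky. Highly symmetric neural networks of Hopfield type
(exact results). arXiv:cond-mat/9804165 (1998)

\noindent[2] L.B.Litinskii. High-symmetry Hopfield-type neural networks. Theor.
and Math. Phys. {\bf 118}, 107 (1999)

\noindent[3] L.B.Litinskii. Some rigorous results for the Hopfield model.
arXiv:cond-mat/0110364 (2001)

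\noindent[4] J.F.Fontanari. Generalization in a Hopfield network. J. Phys.
France {\bf 51}, 2421 (1990)

\noindent[5] E.Agliari, F.Alemanno, A.Barra, G.De Marzo. The emergence of a
concept in shallow neural networks. Neural Networks {\bf 148}, 232 (2022)

\noindent[6] H.McAlister, A.Robins, L.Szymanski. Prototype analysis in Hopfield
networks with Hebbian learning. arXiv:2407.03342 (2024)

\noindent[7] M.Stojnic. Capacity of the Hopfield-Hebbian dynamics with
correlated patterns. arXiv:2610.38437 (2026)

\noindent[8] J.Bruck, V.P.Roychowdhury. On the number of spurious memories in
the Hopfield model. IEEE Trans. Inform. Theory {\bf 36}, 393 (1990)

\noindent[9] W.H.Haemers. Interlacing eigenvalues and graphs. Linear Algebra
Appl. {\bf 226--228}, 593 (1995)

\noindent[10] F.-W.Fu, V.K.Wei, R.W.Yeung. On the minimum average distance of
binary codes: linear programming approach. Discrete Appl. Math. {\bf 111}, 263
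(2001)

\noindent[11] L.Goldstein, G.Reinert. Stein's method and the zero bias
transformation with application to simple random sampling. Ann. Appl. Probab.
{\bf 7}, 935 (1997)
\end{document}
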